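\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{center}
{\Large\textbf{A Stable Particle Filter in High Dimensions\\[2pt]
for Dense Interactions of Small Operator Norm}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The space-time particle filter of Beskos, Crisan, Jasra, Kamatani and Zhou is stable in the dimension $d$, at cost $\cO(nNd^2)$ for $n$ time steps and $N$ samples, for models in which a single coordinate links consecutive times. We let every coordinate depend, in addition, on a linear combination of bounded features of all coordinates at the previous time, perturbed by Gaussian noise. We assume that the one-coordinate transition densities are bounded above and below, and that the operator norm of the interaction matrix is below an explicit constant independent of $d$. The matrix need not be sparse or local, and its absolute row sums may be of order $\sqrt d$. The data and the coordinatewise likelihoods are arbitrary. For these models we construct an online particle filter whose likelihood estimate is unbiased, with relative variance at most $e^{n/N}-1$. Its filtering error is $\cO(N^{-1/2})$ for every bounded function of the whole state, uniformly in time and dimension. The expected cost is $\cO(nNd^2\log^3d)$ one-coordinate operations, which include one-dimensional posterior draws and inner products. The original filter needs exponentially many particles on a model of this class. Unless $\mathrm{NP}=\mathrm{RP}$, the permitted operator norm has the optimal order when the mixing constant of the model is fixed.
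\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\{X_n\}_{n\ge0}$ be a hidden Markov chain in $\bbR^d$, started at a known point $x_0$, and let $\{Y_n\}_{n\ge1}$ be the observations. Their joint density is
$$
p(x_{1:n},y_{1:n})=\prod_{m=1}^n g(x_m,y_m)f(x_{m-1},x_m).
$$
We wish to approximate the filter $\pi_n$, which is the law of $X_n$ given $y_{1:n}$, and the normalizing constant $p(y_{1:n})$, when $d$ is large. The bootstrap particle filter typically needs exponentially many particles for this \cite{bickel}. Beskos et al.\ \cite{stpf} asked for a method that
\begin{enumerate}
\item converges to the exact filter as the number $N$ of samples grows,
\item spends a bounded effort on each time step, and
\item provably avoids an exponential cost in $d$.
\end{enumerate}

Their space-time particle filter (STPF) runs $N$ local filters, each with $M_d$ particles, along the coordinates. Their most general stability result, \cite[Theorem 3.3]{stpf}, concerns the model
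\begin{equation}\label{eq:old}
g(x_n,y_n)f(x_{n-1},x_n)=\prod_{j=1}^d h(y_n,x_n(j))\,k(x_n(j-1),x_n(j)),\qquad x_n(0)=x_{n-1}(d).
\end{equation}
Under a regularity condition on the semigroup, and for $M_d\ge\bar cd$, it bounds the asymptotic (in $N$) relative variance of the likelihood estimate by $n\bar c(d/M_d+1)$. The cost is $\cO(nNd^2)$. In \eqref{eq:old} the past reaches the future through one coordinate only. The authors conjectured that the cost stays polynomial in $d$ in general.

Later work has treated other kinds of dependence. Block particle filters \cite{rebs,ning} rely on a graph with small neighbourhoods, and the blocking introduces a bias. Nested sequential Monte Carlo \cite{nsmc} is consistent, but its variance is in general exponential in $d$, already for $d$ independent hidden Markov models \cite[Proposition 3]{nsmc}. The closest method to ours is the lagged filter of Ruzayqat et al.\ \cite{lagged}, which combines tempering with a time window and costs $\cO(Nd^2)$ per step. It targets a biased approximation of the filter, and its analysis requires all but a fixed number of coordinates to be independent. Its authors expected tempering with the exact target to collapse unless the whole path is moved.

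We consider models in which every coordinate may influence every other. Coordinate $j$ at time $n$ depends on one parent coordinate, as in \eqref{eq:old}, and also on an input such as
$$
U_n(j)=\sum_{i=1}^d A(j,i)\,\psi(X_{n-1}(i))+\xi_n(j),\qquad |\psi|\le1,\quad \xi_n(j)\sim\mathcal N(0,1).
$$
The transition density of a coordinate takes values in $[1/\kappa,\kappa]$ and need only be measurable in the input. Changing the parent changes it by a factor of at most $1/\varepsilon$. Here $\kappa\ge2$ and $\varepsilon\in(0,1]$ are arbitrary. The only smallness condition is
$$
\|A\|_{\mathrm{op}}\le \frac{\varepsilon}{128\sqrt{\log\kappa}}.
$$
It allows a small constant multiple of any orthogonal matrix. For a normalized Hadamard matrix, all entries are of order $d^{-1/2}$ and the absolute row sums are of order $\sqrt d$. Locality assumptions and Dobrushin-type row-sum conditions exclude such matrices.

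For these models, with any coordinatewise likelihood and any data, Theorem \ref{theo:main} gives a filter with the three properties above. It extends the stability result of \cite{stpf} to dense interactions, at the same cost up to a factor $\log^3d$ when operations are counted as in Section \ref{sec:remarks}. Its bounds hold for every $N$, and they include a time-uniform bound for the whole $d$-dimensional filter. We do not know of an earlier result of this kind for dense non-Gaussian models. The algorithm is not the STPF, and it cannot be: Proposition \ref{prop:stpf} shows that the STPF collapses on a model of this class.

The algorithm is assembled from known parts. It uses annealed importance sampling \cite{neal} with $\cO(d)$ temperatures \cite{bcj}, and moves on a window of recent times \cite{gilks,dbs}. A window of length $\cO(\log d)$ turns out to be enough. The moves remove the dense interaction with an auxiliary Gaussian vector, as in \cite{martens}. Their analysis follows Bauerschmidt and Bodineau \cite{bb}, who observed that such a vector has a strongly log-concave law at high temperature; see \cite{ekz,ajkpv,ce,akv} for the resulting theory of sampling static spin systems under spectral conditions. Our contribution is to bring a directed nonlinear model with a strongly dependent Markov component into this form, to prove that its filter forgets in $\cO(\log d)$ steps, and to deduce stability of an exact online algorithm.

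Section \ref{sec:algo} describes the model and the algorithm, Section \ref{sec:theory} states the results, and Section \ref{sec:summary} concludes. The proofs are in the Appendix.

\section{The Particle Filter}\label{sec:algo}

\subsection{The Model}

We number the coordinates of all times consecutively and call them sites. Time $n$ occupies $S_n=\{(n-1)d+1,\dots,nd\}$, and $x_n=(x(t))_{t\in S_n}$. Each $x(t)$ lies in a Borel set $E\subseteq\bbR$ carrying a probability measure $\lambda$. Fix $r\in\{1,\dots,d\}$ and a measurable $\psi:E\to[-1,1]$, and put
$$
\Psi_n=\big(\psi(x(t))\big)_{t\in S_{n-1}\cup S_n}\in\bbR^{2d}.
$$
Let $\phi$ be the standard normal density. The data are fixed and are absorbed into the functions $h_t$ below.

\begin{itemize}
\item[\textbf{(A1)}] With respect to $\lambda^{\otimes d}$,
$$
g(x_n,y_n)f(x_{n-1},x_n)=\prod_{t\in S_n}h_t(x(t))\int_\bbR k_t\big(x(t-r),u,x(t)\big)\,\phi\big(u-(A_n\Psi_n)(t)\big)\,du,
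$$
where $A_n\in\bbR^{d\times2d}$ has rows indexed by $S_n$, $h_t\ge0$ and $0<\lambda(h_t)<\infty$.
\item[\textbf{(A2)}] There are $\kappa\ge2$, $\varepsilon\in(0,1]$ and measurable functions $\bar k_t$ such that, everywhere,
$$
\kappa^{-1}\le k_t(x,u,x')\le\kappa,\qquad \varepsilon\,\bar k_t(u,x')\le k_t(x,u,x')\le\bar k_t(u,x').
$$
\item[\textbf{(A3)}] For all $n$, $\ \|A_n\|_{\mathrm{op}}\le\theta:=\varepsilon/(128\sqrt{\log\kappa})$.
\end{itemize}

This is a state-space model when each $k_t(x,u,\cdot)$ is a probability density and row $t$ of $A_n$ involves only sites before $t$. The proofs use neither property. With $r=1$, $\psi=0$ and $k_t$ independent of $u$, we recover \eqref{eq:old}. With $r=d$, each coordinate may depend strongly on its own previous value.

Put $\lambda_t=h_t\lambda/\lambda(h_t)$ and $H_n=\prod_{t\in S_n}\lambda(h_t)$. We keep the inputs as part of the state and write $\sigma(t)=(x(t),u(t))$ and $\sigma_n=(x_n,u_n)$. For $0\le m<q$, a boundary value $x_m=a$ and exponents $s_{m+1},\dots,s_q\in[0,1]$, define the probability measure
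\begin{equation}\label{eq:window}
\nu(d\sigma_{m+1:q})=\frac1{\cZ}\prod_{n=m+1}^q\prod_{t\in S_n}k_t\big(x(t-r),u(t),x(t)\big)^{s_n}\phi\big(u(t)-(A_n\Psi_n)(t)\big)\lambda_t(dx(t))\,du(t).
\end{equation}
We write $\nu^{a,s}_{m,q}$ and $\cZ^{a,s}_{m,q}$ when $s_q=s$ and the other exponents equal one. Thus $\nu^{a,1}_{m,q}$ is the posterior at time $q$ given $x_m=a$, and $p(y_{1:n})=H_1\cdots H_n\cZ^{x_0,1}_{0,n}$. Finally, set
$$
F_n=\sum_{t\in S_n}\log k_t\big(x(t-r),u(t),x(t)\big).
$$

\subsection{Time-Step $n$}

The parameters are the number of particles $N$, the number of temperatures $M$ and the lag $L$. Let $m=m_n=\max(n-L,0)$. A particle enters step $n$ with the state $\omega_{n-1}=(x_m,\sigma_{m+1:n-1})$, where $\omega_0=x_0$. Its boundary value $a=x_m$ stays fixed during the step. Each particle independently does the following.
\begin{enumerate}
\item Draw $x(t)\sim\lambda_t$ independently for $t\in S_n$, and then $u_n\sim\mathcal N(A_n\Psi_n,I)$. Set $w=H_n$.
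\item For $j=0,\dots,M-1$: apply the move of Section \ref{sec:move} with target $\nu^{a,j/M}_{m,n}$, and then multiply $w$ by $\exp(F_n/M)$.
\item Apply the move with target $\nu^{a,1}_{m,n}$.
\end{enumerate}
Let $(w_n^i,\omega_n^i)_{i\le N}$ be the resulting weights and states. The estimates are
$$
p^N(y_{1:n})=\prod_{l=1}^n\frac1N\sum_{i=1}^Nw_l^i,\qquad
\pi_n^N(\varphi)=\frac{\sum_iw_n^i\varphi(x_n^i)}{\sum_iw_n^i}.
$$
The step ends with multinomial resampling according to the weights.

\subsection{The Move}\label{sec:move}

Put $R=4\sqrt{\log\kappa}$ and $\tau=2\theta/R$, so that $\theta R=\varepsilon/32$ and $\tau\le1$. By (A3) there is a $2d\times2d$ matrix $B_n$ with $A_n^\top A_n+B_n^\top B_n=\theta^2I$. Define
$$
D_n=\Big(\tau^{1/2}u_n+\tau^{-1/2}A_n\Psi_n,\ \ (1+\tau^{-1})^{1/2}B_n\Psi_n\Big)\in\bbR^{3d}.
$$
Expanding the squares gives
\begin{equation}\label{eq:square}
|u_n-A_n\Psi_n|^2+|D_n|^2=(1+\tau)|u_n|^2+(1+\tau^{-1})\theta^2|\Psi_n|^2,
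\end{equation}
and the right side is a sum over single sites.

Let $\sigma\sim\nu$ as in \eqref{eq:window}, let $D=(D_{m+1},\dots,D_q)$, and let $Z\sim\mathcal N(D,I)$ given $\sigma$. By \eqref{eq:square}, the law of $\sigma$ given $Z=z$ is
\begin{equation}\label{eq:cond}
\nu_z(d\sigma)\propto\prod_n\prod_{t\in S_n}k_t^{s_n}\;e^{b_t\psi(x(t))-b_t'\psi(x(t))^2}\lambda_t(dx(t))\;\mathcal N\big(du(t);\,b_t'',(1+\tau)^{-1}\big).
\end{equation}
Here $b_t$ and $(1+\tau)b_t''$ are the coefficients of $\psi(x(t))$ and $u(t)$ in $\langle z,D\rangle$. The constant $b_t'\le1$ equals $(1+\tau^{-1})\theta^2$, halved for $t\in S_q$. Under $\nu_z$ the residue classes of sites modulo $r$ are independent Markov chains. Conditioning on $Z$ therefore restores a structure of the type \eqref{eq:old}.

Let $\ell=\lceil4/\varepsilon\rceil$. A \emph{pass} for $\nu_z$ picks $o$ uniformly in $\{0,\dots,\ell-1\}$, holds the sites with $\lfloor t/r\rfloor\equiv o\pmod\ell$, and redraws all other sites from their conditional law. These sites form independent segments of length less than $\ell$. Each segment is drawn by rejection, with the proposals $\propto e^{b_t\psi}\lambda_t$ and the Gaussians in \eqref{eq:cond}. The acceptance probability is at least $(e\kappa^2)^{-\ell}$.

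The \emph{move} with target $\nu$ is as follows.
\begin{enumerate}
\item Redraw all $u(t)$ from their conditional law given the $x$'s. They are independent, and each is drawn by rejection from $\mathcal N((A_n\Psi_n)(t),1)$.
\item Repeat $L$ times: draw $Z\sim\mathcal N(D,I)$ and make $L$ passes for $\nu_Z$.
\end{enumerate}
Every step is a Gibbs update, so the move leaves $\nu$ invariant.

\subsection{Remarks}\label{sec:remarks}

We count each of the following as one operation: a scalar arithmetic step, an evaluation of $k_t$ or $\psi$, a uniform or Gaussian draw, an inner product of length $\cO(d)$, the integral $\lambda(h_t)$, and a draw from a one-dimensional law proportional to $e^{b\psi}\lambda_t$. The last two are elementary when $E$ is a fixed finite set. For a dense matrix the number of arithmetic steps is larger by a factor $d$. The same factor arises for the STPF, whose cost is counted in one-coordinate weights. Computing $B_n$ takes $\cO(d^2)$ operations, and is done only once if $A_n$ does not vary.

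If $\sup h_t/\inf h_t$ has a known bound uniform in $t$, it is enough to evaluate $h_t$ and to sample the tilts of $\lambda$. The draws are then made by rejection, and each particle replaces $\lambda(h_t)$ by an average over $M$ draws from $\lambda$. This multiplies $w$ by an independent factor of mean one and variance $\cO(d/M)$. In the proof of Theorem \ref{theo:main} only the constant in \eqref{eq:w} changes, and the constants of the theorem then also depend on that bound.

\section{Theoretical Results}\label{sec:theory}

For functions $\|\cdot\|$ is the supremum norm, and for measures $\|\mu-\mu'\|=\sup_{\|\varphi\|\le1}|\mu(\varphi)-\mu'(\varphi)|$. The letter $C$ denotes a constant that depends only on $(\kappa,\varepsilon)$ and may change from line to line.

\subsection{Stability in High Dimensions for Dense Interactions}

Our main result is proved in Appendix \ref{app:main}.

\begin{theorem}\label{theo:main}
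Assume (A1--3). There are $c_1,c_2,c_3<\infty$, depending only on $(\kappa,\varepsilon)$, such that the following holds for all $d,n,N\ge1$ and $M\ge c_2d$, with $L=\lceil c_1\log M\rceil$.
\begin{enumerate}
\item The estimate $p^N(y_{1:n})$ is unbiased, and
$$
\E\Big[\Big(\frac{p^N(y_{1:n})}{p(y_{1:n})}-1\Big)^2\Big]\le\Big(1+\frac{c_3d}{NM}\Big)^n-1.
$$
\item For every bounded measurable $\varphi:E^d\to\bbR$,
$$
\E\big[(\pi_n^N(\varphi)-\pi_n(\varphi))^2\big]^{1/2}\le\frac{6\|\varphi\|}{\sqrt N}.
$$
\item The expected number of operations in each time step is at most $c_3NMd\log^3M$.
\end{enumerate}
\end{theorem}

\begin{rem}
With $M=\lceil\max(c_2,c_3)d\rceil$ the relative variance is at most $e^{n/N}-1$ and the total cost is $\cO(nNd^2\log^3d)$. Neither $M$ nor $L$ depends on $n$ or $N$, so the filter is online and consistent. As $N\to\infty$, part 1 gives the variance bound $c_3nd/M$, in place of $n\bar c(d/M_d+1)$ in \cite{stpf}. The time-uniform filtering bound indicated there for \eqref{eq:old} takes $M_d$ of order $d^2$, that is, $d^3$ operations per step.
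\end{rem}

\begin{rem}
For the model \eqref{eq:old}, our (A2) is the usual sufficient condition for the semigroup assumption of \cite{stpf}. Models that satisfy their assumption without a two-sided bound on $k$ are not covered here. On the other hand, our constants do not depend on the functions $h_t$.
\end{rem}

\subsection{Forgetting of the Filter}

A logarithmic lag suffices because of the next result, which is proved in Appendix \ref{app:forget}. It compares the laws of the entire state and not only their low-dimensional marginals.

\begin{prop}\label{prop:forget}
Assume (A1--3) and put $\rho=(1-\varepsilon/2)^{1/2}$. Let $m+2\le q\le n$ and $a,a'\in E^d$. The laws of $(x_q,\sigma_{q+1:n})$ under $\nu^{a,1}_{m,n}$ and $\nu^{a',1}_{m,n}$ are equivalent, and the logarithm of their density ratio is at most $Cd\rho^{q-m}$ in absolute value.
\end{prop}

If the likelihood is not needed and a small bias is acceptable, the weights can be dropped. What remains is Markov chain Monte Carlo on the recent past, in the spirit of \cite{marthi}, and its cost is nearly linear in $d$.

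\begin{cor}\label{cor:sample}
Assume (A1--3), and that the matrices $B_n$ have been computed. For all $n\ge1$ and $\zeta\in(0,1/2]$, a sample whose law is within $\zeta$ of $\pi_n$ in total variation can be drawn with $Cd\log^3(d/\zeta)$ operations on average.
\end{cor}

\begin{proof}
Take $L=\lceil C\log(d/\zeta)\rceil$, $m=\max(n-L,0)$ and any $a$, with $a=x_0$ if $m=0$. Apply one move with target $\nu^{a,1}_{m,n}$ and return $x_n$. The filter is a mixture over $a'$ of the $x_n$-marginals of $\nu^{a',1}_{m,n}$, so Proposition \ref{prop:forget} and Lemma \ref{lem:mix} give the claim.
\end{proof}

\subsection{Lower Bounds}

Three examples, proved in Appendix \ref{app:lower}, show which features of Theorem \ref{theo:main} are necessary. The first concerns the change of algorithm. Take
\begin{equation}\label{eq:example}
\lambda=\mathcal N(0,1),\quad\psi=\sin,\quad x_0=0,\quad k_t(x,u,x')=1+\tfrac12\sin(u)\sgn(x'),\quad A_n=(\vartheta O,\ 0),
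\end{equation}
with $O$ any orthogonal matrix and $0<\vartheta\le1/128$. Nothing is observed at time 1. At time 2 the signs of the coordinates are observed, each flipped independently with probability $1/4$. Then (A1--3) hold with $\kappa=2$ and $\varepsilon=1$.

\begin{prop}\label{prop:stpf}
Let the data be drawn from this model. Let $\hat p$ be the likelihood estimate of the STPF with $N$ systems of $M_d$ particles and the model transitions as proposals. There is $c>0$, depending only on $\vartheta$, such that
$$
\E\big[(\hat p/p(Y_{1:2}))^{1/2}\big]\le c^{-1}\sqrt{NM_d}\;e^{-cd}.
$$
In particular, $\hat p/p(Y_{1:2})\to0$ in probability if $NM_d=e^{o(d)}$.
\end{prop}

The second example concerns (A3). For fixed $\varepsilon$, it shows that the order $(\log\kappa)^{-1/2}$ is the best possible. We make no such claim for the dependence on $\varepsilon$.

\begin{prop}\label{prop:hard}
Fix $\kappa\ge2$. Consider the state-space models on $E=\{-1,1\}$ that satisfy (A1--2) with $\varepsilon=1$ and have $\|A_n\|_{\mathrm{op}}\le15/\sqrt{\log\kappa}$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no fully polynomial randomized approximation scheme for $p(y_{1:2})$ over these models and all data.
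\end{prop}

Theorem \ref{theo:main} attains a fixed relative accuracy with $NM$ of order $nd$, hence with $(nd)^2$ operations up to logarithms. A standard testing argument shows that this order cannot be lowered when the $k_t$ are black boxes.

\begin{prop}\label{prop:query}
Let $nd\ge16$. Suppose that a randomized algorithm accesses the functions $k_t$ only through at most $J$ evaluations. If it returns $p(y_{1:n})$ within a factor $2$ with probability at least $3/4$, for every model satisfying (A1--3) with $\kappa=2$ and $\varepsilon=1$, then $J\ge(nd)^2/128$.
\end{prop}

\section{Summary}\label{sec:summary}

Stable, consistent and online filtering at nearly quadratic cost does not require sparse or local dependence. Under (A1--2), a bound on the operator norm of the interaction is enough, and some bound of this kind is unavoidable for arbitrary data. The results are theoretical: the constants have not been optimized, they grow quickly as $\varepsilon$ decreases, and we have run no simulations. Two cases remain open. One is that of unbounded features or transition densities. The other is that of an interaction matrix with a few large singular values.

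\appendix

\section{Properties of the Move}\label{app:move}

In this appendix $\nu$ is any measure of the form \eqref{eq:window}. The exponents $s_n\in[0,1]$ are arbitrary, and the $\lambda_t$ may be any probability measures, including point masses.

The maximal correlation of two random elements $V,W$ is the norm of $\varphi(W)\mapsto\E[\varphi(W)|V]$ on centred square-integrable functions. It is submultiplicative along a Markov chain. We use two classical facts.
\begin{itemize}
\item If the pairs $(V_i,W_i)$ are independent, the maximal correlation of $(V_i)_i$ and $(W_i)_i$ is the largest of the individual ones \cite{wits}.
\item If $\eta=e^{-G}dz$ is a probability measure with $\nabla^2G\succeq I/2$, then $\Var_\eta(\varphi)\le2\eta(|\nabla\varphi|^2)$ and $\KL(\mu|\eta)\le\mu(|\nabla\log(d\mu/d\eta)|^2)$. This is the Bakry--\'Emery criterion \cite{bgl}.
\end{itemize}

\subsection{The Conditional Chains}

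Absorb $\bar k_t^{s_n}$ into the single-site factors of \eqref{eq:cond}. What remains between sites $t-r$ and $t$ is a factor $J_t=(k_t/\bar k_t)^{s_n}$ with values in $[\varepsilon,1]$. Read in either direction, every transition kernel of a chain under $\nu_z$ is therefore obtained by reweighting a probability measure $\eta$, which does not depend on the current state, by such a factor. The kernel dominates $\varepsilon\eta$. The same is true after fixing any set of sites. We call this the minorization property.

\begin{lem}\label{lem:chain}
For every $z$, the following hold under $\nu_z$.
\begin{enumerate}
\item The maximal correlation of $\sigma(t-r)$ and $\sigma(t)$, and that of $\sigma_{n-1}$ and $\sigma_n$, are at most $1-\varepsilon$.
\item $\Var(F_n)\le Cd$.
\item $\Cov(D)\preceq I/2$.
\end{enumerate}
\end{lem}

\begin{proof}
1. Let $P$ be the forward kernel from $\sigma(t-r)$ to $\sigma(t)$. Its adjoint $P^*$ is the backward kernel. By minorization, $P^*P$ contracts oscillations by $(1-\varepsilon)^2$. For bounded centred $\varphi$ we get $\langle\varphi,(P^*P)^j\varphi\rangle=\cO((1-\varepsilon)^{2j})$ as $j\to\infty$. The spectral measure of $\varphi$ is thus carried by $[0,(1-\varepsilon)^2]$, which proves the first claim. Each of the $r$ independent chains passes from $S_{n-1}$ to $S_n$ through one link. The Markov property and \cite{wits} give the second claim.

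2. Each term of $F_n$ is bounded by $\log\kappa$. Two terms at distance $i\ge1$ on the same chain have correlation at most $(1-\varepsilon)^{i-1}$ in absolute value, and different chains are independent. Hence $\Var(F_n)\le(1+2/\varepsilon)d\log^2\kappa$.

3. For single-site functions $\varphi_t$, part 1 gives
\begin{equation}\label{eq:additive}
\Var\Big(\sum_t\varphi_t(\sigma(t))\Big)\le\Big(1+2\sum_{i\ge1}(1-\varepsilon)^i\Big)\sum_t\Var(\varphi_t)\le\frac2\varepsilon\sum_t\Var(\varphi_t).
\end{equation}
Given all other variables, $u(t)$ has a density of at most $\kappa^2$ with respect to the Gaussian in \eqref{eq:cond}. Thus $\nu_z(\exp\{(u(t)-b_t'')^2/4\})\le\sqrt2\kappa^2$, and Jensen's inequality gives
$$
\Var(u(t))\le8\log\kappa+2\log2\le R^2.
$$
Let $v=(v_n',v_n'')_n$ be a unit vector, split like $D$. Up to a constant,
$$
\langle v,D\rangle=\sum_t\big\{\tau^{1/2}v'(t)u(t)+\beta(t)\psi(x(t))\big\},
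$$
where each $\beta(t)$ is a sum of at most two entries of the vectors $\tau^{-1/2}A_n^\top v_n'+(1+\tau^{-1})^{1/2}B_n^\top v_n''$. The matrix $(A_n^\top,B_n^\top)$ has norm $\theta$, so $|\beta|^2\le2(1+\tau^{-1})\theta^2\le4\theta^2/\tau=2\theta R$. Also $\tau R^2=2\theta R$. By \eqref{eq:additive},
$$
\Var\langle v,D\rangle\le\frac2\varepsilon\cdot2\,(\tau R^2+|\beta|^2)\le\frac{16\theta R}\varepsilon=\frac12.\qedhere
$$
\end{proof}

\subsection{The Auxiliary Variable}

For a law $\mu$ of $\sigma$, let $\mu^Z$ be the law of $Z\sim\mathcal N(D,I)$ and let $\mu_z$ be the conditional law of $\sigma$ given $Z=z$. The following argument is a version of that in \cite{bb}.

\begin{lem}\label{lem:contract}
For bounded $\varphi$, and for $\mu$ with $\KL(\mu|\nu)<\infty$,
$$
\Var_\nu(\varphi)\le2\int\Var_{\nu_z}(\varphi)\,\nu^Z(dz),\qquad\KL(\mu^Z|\nu^Z)\le\tfrac12\KL(\mu|\nu).
$$
\end{lem}

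\begin{proof}
The densities of $\mu^Z$ and $\nu^Z$ are smooth and positive, and $\nabla\log\mu^Z(z)=\mu_z(D)-z$. Moreover $-\nabla^2\log\nu^Z(z)=I-\Cov_{\nu_z}(D)\succeq I/2$ by Lemma \ref{lem:chain}. So the Bakry--\'Emery criterion applies to $\nu^Z$.

We have $|\nabla_z\nu_z(\varphi)|^2=|\Cov_{\nu_z}(\varphi,D)|^2\le\frac12\Var_{\nu_z}(\varphi)$. The variance of $\nu_Z(\varphi)$ is therefore at most $\int\Var_{\nu_z}(\varphi)\nu^Z(dz)$. The law of total variance gives the first claim.

The Hessian of $v\mapsto\log\nu_z(e^{\langle v,D\rangle})$ is $\Cov_{\nu_{z+v}}(D)\preceq I/2$. By the variational formula for relative entropy,
$$
\KL(\mu_z|\nu_z)\ge\sup_v\big\{\langle v,\mu_z(D)-\nu_z(D)\rangle-|v|^2/4\big\}=|\mu_z(D)-\nu_z(D)|^2.
$$
The logarithmic Sobolev inequality and the chain rule now give
$$
\KL(\mu^Z|\nu^Z)\le\int\KL(\mu_z|\nu_z)\,\mu^Z(dz)=\KL(\mu|\nu)-\KL(\mu^Z|\nu^Z).\qedhere
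$$
\end{proof}

\subsection{Mixing}

\begin{lem}\label{lem:mix}
If $q-m\le L$, the kernel $P$ of the move with target $\nu$ satisfies $\sup_\sigma\|P(\sigma,\cdot)-\nu\|\le Cd\,e^{-L/C}$.
\end{lem}

\begin{proof}
We first treat the passes, by path coupling \cite{bubley}. Take two configurations that differ only at site $t$, and use the same offset $o$ for both. If $t$ is not held, the outputs can be made equal. If $t$ is held, only the two adjacent segments have different laws. Read away from $t$, each of them is a Markov chain with the same kernels in both copies. By minorization, the copies can be coupled to differ at distance $i$ with probability at most $(1-\varepsilon)^i$. The expected number of differences is thus at most $\ell^{-1}\cdot2/\varepsilon\le1/2$.

A pass therefore halves Lipschitz constants for the Hamming distance. There are at most $Ld$ sites, so $L$ passes end within $2Ld\,2^{-L}$ of $\nu_z$, from any start and for any $z$. Up to a total error of $2L^2d\,2^{-L}$, we may replace each group of $L$ passes by an exact draw from $\nu_Z$.

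Let $\mu$ be the law after step 1 of the move. Under both $\mu$ and $\nu$ we have $\E|u_n-A_n\Psi_n|^2\le\kappa^2d$, and hence $\E|D|^2\le CLd$ by \eqref{eq:square}. Let $D$ and $D'$ be independent and computed under $\mu$ and $\nu$ respectively. Joint convexity of relative entropy gives
$$
\KL(\mu^Z|\nu^Z)\le\tfrac12\E|D-D'|^2\le CLd.
$$
An exact draw from $\nu_Z$ does not increase relative entropy, and by Lemma \ref{lem:contract} each further round halves it. After $L$ rounds it is at most $CLd\,2^{-L}$. Pinsker's inequality completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:forget}}\label{app:forget}

Let $\nu$ be as in Appendix \ref{app:move}. Lemmas \ref{lem:chain} and \ref{lem:contract} give
\begin{equation}\label{eq:varF}
\Var_\nu(F_n)\le Cd.
\end{equation}
For a bounded function $\varphi$ of $\sigma_n$ they also give
$$
\E\Var(\varphi|\sigma_{n-1})\ge\E\Var(\varphi|\sigma_{n-1},Z)\ge\big(1-(1-\varepsilon)^2\big)\E\Var(\varphi|Z)\ge\frac\varepsilon2\Var_\nu(\varphi).
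$$
So the maximal correlation of $\sigma_{n-1}$ and $\sigma_n$ under $\nu$ is at most $\rho$. The sequence $(\sigma_n)$ is a Markov chain under $\nu$. Since $F_{m+1}$ is a function of $\sigma_{m+1}$ and $F_q$ is a function of $\sigma_{q-1:q}$, we obtain
\begin{equation}\label{eq:cov}
|\Cov_\nu(F_{m+1},F_q)|\le Cd\rho^{q-m-2}.
\end{equation}

Now fix $x_m=a$, and fix $x_q=b$ by replacing the $\lambda_t$, $t\in S_q$, with point masses. Let $\Lambda_{a,b}(s,s')$ be the value of $\log\cZ$ in \eqref{eq:window} when $s_{m+1}=s$, $s_q=s'$ and the other exponents equal one. Then $\partial_s\partial_{s'}\Lambda_{a,b}$ is a covariance of the form \eqref{eq:cov}. Integrating over the unit square,
$$
\big|\Lambda_{a,b}(1,1)-\Lambda_{a,b}(1,0)-\Lambda_{a,b}(0,1)+\Lambda_{a,b}(0,0)\big|\le Cd\rho^{q-m}.
$$
If $s=0$, the variable $u_{m+1}$ integrates out, and no remaining factor involves $a$. If $s'=0$, the variable $u_q$ integrates out, and no remaining factor involves $b$. Hence $\Lambda_{a,b}(1,1)$ is within $Cd\rho^{q-m}$ of a function of $a$ plus a function of $b$.

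Under $\nu^{a,1}_{m,n}$, the law of $(x_q,\sigma_{q+1:n})$ has a density proportional to $\exp\Lambda_{a,x_q}(1,1)$ with respect to a measure that does not depend on $a$. The function of $a$ cancels on normalizing, and the proposition follows.\qed

\section{Proof of Theorem \ref{theo:main}}\label{app:main}

A move takes $\cO(L^3d)$ operations on average, and a time step makes $N(M+1)$ moves. This proves part 3.

Below, $M\ge\max(d,100)$ and the constants in $\cO(\cdot)$ depend only on $(\kappa,\varepsilon)$. Choose $c_1$ so large that $L\ge3$ and that the bounds in Lemma \ref{lem:mix}, and in Proposition \ref{prop:forget} for $q-m\ge L-1$, are $\cO(M^{-4})$.

\subsection{Feynman--Kac Model on the Window}

Let $\Pi_n$ be the law of $\omega_n$ under the exact posterior $\nu^{x_0,1}_{0,n}$. For a single particle put
$$
\bar w_n=\frac{w_n}{p(y_n|y_{1:n-1})},\qquad Q_n\varphi(\omega)=\E[\bar w_n\varphi(\omega_n)\,|\,\omega_{n-1}=\omega].
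$$
We compare $Q_n$ with the kernel that exact moves would produce. With $m=m_n$ and $a=x_m$, set
$$
Q_n^*\varphi(\omega)=G_n(a)\,\nu^{a,1}_{m,n}(\varphi),\qquad G_n(a)=\frac{H_n}{p(y_n|y_{1:n-1})}\,\frac{\cZ^{a,1}_{m,n}}{\cZ^{a,0}_{m,n}}.
$$
Since $\cZ^{a,0}_{m,n}=\cZ^{a,1}_{m,n-1}$, with the value one for an empty window, $G_n$ is the density of the time-$n$ posterior of $x_m$ with respect to the time-$(n-1)$ posterior. Therefore $\Pi_{n-1}Q_n^*=\Pi_n$. The same calculation, started from $x_{m'}=a'$ with $m'\le m$, shows that on functions of $\omega_n$
\begin{equation}\label{eq:compose}
\nu^{a',1}_{m',n-1}Q_n^*\ \propto\ \nu^{a',1}_{m',n}.
\end{equation}

If $m=0$ then $G_n=1$. Otherwise $G_n(a)$ is the mean under $\nu^{a,1}_{m,n-1}$ of a fixed positive function of $x_{n-1}$. Proposition \ref{prop:forget} and $\Pi_{n-1}(G_n)=1$ then give
\begin{equation}\label{eq:G}
\|G_n-1\|=\cO(M^{-4}).
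\end{equation}

\subsection{One Time Step}

Fix $a$, and write $\nu^j=\nu^{a,j/M}_{m,n}$ and
$$
e_j=\frac{\exp(F_n/M)}{\nu^j(\exp(F_n/M))}=\frac{d\nu^{j+1}}{d\nu^j}.
$$
If $\sigma^j$ is the configuration after the move with target $\nu^j$, then $\bar w_n=G_n(a)\prod_{j<M}e_j(\sigma^j)$. When $\omega_{n-1}\sim\Pi_{n-1}$, step 1 of the algorithm produces the conditional law $\nu^0$ given $a$. Each move preserves its target, and $e_j$ turns $\nu^j$ into $\nu^{j+1}$. Hence, exactly,
\begin{equation}\label{eq:inv}
\Pi_{n-1}Q_n=\Pi_{n-1}Q_n^*=\Pi_n.
\end{equation}

Now let $\omega_{n-1}$ be arbitrary. As $|F_n|/M\le\log\kappa$, we have $e_j\le\kappa^2$, and by \eqref{eq:varF}
$$
\Var_{\nu^j}(e_j)\le\kappa^4\Var_{\nu^j}(F_n)/M^2\le Cd/M^2.
$$
By Lemma \ref{lem:mix}, conditionally on everything before the relevant move,
$$
\E e_j(\sigma^j)=1+\cO(M^{-4}),\qquad\E e_j(\sigma^j)^2\le1+\frac{Cd}{M^2},\qquad\E\varphi(\omega_n)=\nu^M(\varphi)+\cO(M^{-4})\|\varphi\|.
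$$
The factors $e_j$ are positive, so these bounds can be applied successively, from the last move to the first. Together with \eqref{eq:G} they give
\begin{equation}\label{eq:w}
\|Q_n\varphi-Q_n^*\varphi\|=\cO(M^{-3})\|\varphi\|,\qquad\sup_\omega\E[(\bar w_n-1)^2\,|\,\omega_{n-1}=\omega]\le\frac{Cd}M.
\end{equation}

\subsection{Many Time Steps}

Write $Q_{l,n}=Q_{l+1}\cdots Q_n$, and likewise $Q^*_{l,n}$. All the one-step kernels have norm $1+\cO(M^{-3})$, and $L=\cO(M)$. By telescoping, $Q_{l,n}-Q^*_{l,n}$ has norm $\cO(M^{-2})$ when $n-l\le L$. In that range $Q^*_{l,n}1=1+\cO(M^{-3})$ by \eqref{eq:G}. Iterating \eqref{eq:compose} gives
$$
Q^*_{l,n}\varphi(\omega)=Q^*_{l,n}1(\omega)\;\nu^{a,1}_{m,n}(\varphi),\qquad m=m_{l+1},\quad a=x_m.
$$
If $m=0$, the last factor is $\Pi_n(\varphi)$. Otherwise $m=l+1-L$, and $\Pi_n$ is a mixture over $a'$ of the laws of $\omega_n$ under $\nu^{a',1}_{m,n}$. By Proposition \ref{prop:forget} with $q=l+1$, the last factor is $\Pi_n(\varphi)+\cO(M^{-4})\|\varphi\|$ whenever $\varphi$ depends only on $(x_{l+1},\sigma_{l+2:n})$. This covers every function of $\omega_n$ when $n=l+L$, and every function of $x_n$ when $n=l+1$.

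Put $\delta=1/M\le1/100$. Choose $c_2\ge100$ so large that, for $M\ge c_2d$, we have $L\le M/4$, the second bound in \eqref{eq:w} is at most $1/100$, and
\begin{align}
\|Q_{l,n}1-1\|&\le\delta&&\text{if }0\le n-l\le L,\label{eq:P1}\\
\|Q_{l,l+L}\varphi-\Pi_{l+L}(\varphi)\|&\le\delta\|\varphi\|&&\text{for all bounded }\varphi,\label{eq:P2}\\
\|Q_n\varphi-\pi_n(\varphi)\|&\le\delta\|\varphi\|&&\text{for bounded }\varphi=\varphi(x_n).\label{eq:P3}
\end{align}

Fix $n$ and let $v_l=Q_{l,n}1$. By \eqref{eq:inv}, $\Pi_l(v_l)=1$. For $l<n-L$, \eqref{eq:P2} gives $\|v_l-1\|\le\delta\|v_{l+L}\|$. Backward induction from \eqref{eq:P1} yields
\begin{equation}\label{eq:v}
\|v_l-1\|\le2\delta,\qquad0\le l\le n.
\end{equation}

For $\varphi=\varphi(x_n)$ let $\bar\varphi=\varphi-\pi_n(\varphi)$ and $\varphi_l=Q_{l,n}\bar\varphi$. By \eqref{eq:inv}, $\Pi_l(\varphi_l)=0$. Apply \eqref{eq:P3} once, then \eqref{eq:P2} to each full block of $L$ steps, and finally \eqref{eq:P1} to the remaining steps. For $l<n$ this gives $\|\varphi_l\|\le2\delta^{1+\lfloor(n-1-l)/L\rfloor}\|\bar\varphi\|$. Hence
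\begin{equation}\label{eq:sum}
\sum_{l=1}^n\|\varphi_l\|\le\Big(1+\frac{2L\delta}{1-\delta}\Big)\|\bar\varphi\|\le4\|\varphi\|.
\end{equation}

\subsection{The Particle Estimates}

Let $\Pi_l^N$ be the weighted empirical law of the $\omega_l^i$, with $\Pi_0^N=\Pi_0$. Let $\mathcal F_l$ contain everything up to, but not including, the resampling at time $l$. Given $\mathcal F_{l-1}$, the pairs $(\bar w_l^i,\omega_l^i)$ are independent and identically distributed, and $\bar w_l^i\chi(\omega_l^i)$ has mean $\Pi^N_{l-1}(Q_l\chi)$ for bounded $\chi$. By \eqref{eq:w} and \eqref{eq:v}, the conditional $L_2$ norms satisfy
\begin{equation}\label{eq:L2}
\|\bar w_l^i\|_2\le1.1,\qquad\|\bar w_l^iv_l(\omega_l^i)-1\|_2\le\|\bar w_l^i-1\|_2+2.2\,\delta\le\min\big\{1/8,\ C\sqrt{d/M}\big\}.
\end{equation}

For part 1, put $\Gamma_l=p^N(y_{1:l})/p(y_{1:l})$ and
$$
W_l=\Gamma_l\,\Pi_l^N(v_l)=\Gamma_{l-1}\,\frac1N\sum_i\bar w_l^iv_l(\omega_l^i).
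$$
This is a martingale with $W_0=1$ and $W_n=\Gamma_n$, which proves unbiasedness. By \eqref{eq:v}, $\Gamma_{l-1}\le2W_{l-1}$. So \eqref{eq:L2} gives $\Var(W_l|\mathcal F_{l-1})\le Cd(NM)^{-1}W_{l-1}^2$, and $\E W_n^2\le(1+Cd/(NM))^n$.

For part 2 we use the usual telescoping sum \cite{delmoral}. Let $T_l=\Pi_l^N(\varphi_l)/\Pi_l^N(v_l)$, so that $T_0=0$ and $T_n=\pi_n^N(\varphi)-\pi_n(\varphi)$. Let $\hat\alpha$ and $\hat\beta$ be the averages over $i$ of $\bar w_l^i\varphi_l(\omega_l^i)$ and $\bar w_l^iv_l(\omega_l^i)$. Let $\alpha$ and $\beta$ be their means given $\mathcal F_{l-1}$. Then $T_l=\hat\alpha/\hat\beta$ and $T_{l-1}=\alpha/\beta$, so
$$
T_l-T_{l-1}=\frac{(\hat\alpha-\alpha)-T_l(\hat\beta-\beta)}\beta.
$$
By \eqref{eq:v}, $\beta\ge0.98$ and $|T_l|\le\|\varphi_l\|/0.98$. With \eqref{eq:L2} we get
$$
\|T_l-T_{l-1}\|_2\le\frac1{0.98}\Big(1.1+\frac1{8\times0.98}\Big)\frac{\|\varphi_l\|}{\sqrt N}\le\frac32\,\frac{\|\varphi_l\|}{\sqrt N}.
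$$
Summing over $l$ and using \eqref{eq:sum} completes the proof.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:stpf}]
In the model \eqref{eq:example}, $X_1\sim\mathcal N(0,I)$. Put $a(x)=\vartheta O\sin(x)$, with the sine taken coordinatewise, and $\gamma=e^{-1/2}/4$. The observation $Y=Y_2$ has law
$$
p(y|x_1)=\prod_{j=1}^d\tfrac12\big(1+\gamma\,y(j)\sin a_j(x_1)\big),\qquad y\in\{-1,1\}^d.
$$
All weights of the STPF equal one at time 1. Each of its $NM_d$ particles $X^{i,l}$ therefore has law $\mathcal N(0,I)$ and is independent of $Y$. The local filters are unbiased \cite[Appendix B.3]{stpf}, so the mean of $\hat p$ given these particles and $Y$ is $(NM_d)^{-1}\sum_{i,l}p(Y|X^{i,l})$.

Let $X,X'$ be independent with law $\mathcal N(0,I)$. By Jensen's inequality, subadditivity of the square root and Cauchy--Schwarz,
$$
\E\sqrt{\frac{\hat p}{p(Y)}}\le\sqrt{NM_d}\sum_y\sqrt{p(y)}\;\E\sqrt{p(y|X)}\le\sqrt{NM_d}\,\Big(\E\sum_y\sqrt{p(y|X)p(y|X')}\Big)^{1/2}.
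$$
Two laws on $\{-1,1\}$ with means $b$ and $b'$ have Hellinger affinity at most $e^{-(b-b')^2/8}$. The last sum is thus at most $e^{-\gamma^2\Delta^2/8}$, where $\Delta=|\sin a(X)-\sin a(X')|$.

Put $s^2=\E\sin^2X(1)>0$. Each $a_j(X)$ is symmetric, with $\E a_j^2=\vartheta^2s^2$ and $\E a_j^4\le3\vartheta^4s^2$. Since $\sin^2a\ge a^2-a^4/3$,
$$
\E\Delta^2=2\sum_j\E\sin^2a_j(X)\ge\vartheta^2s^2d.
$$
The variable $\Delta$ is a $1$-Lipschitz function of $(X,X')$. Gaussian concentration gives $(\E\Delta)^2\ge\vartheta^2s^2d-1$ and $\mathbb P(\Delta\le\E\Delta/2)\le e^{-(\E\Delta)^2/8}$. Hence $\E e^{-\gamma^2\Delta^2/8}$ is exponentially small in $d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
We use a theorem of Sly and Sun \cite{sly}. For fixed $\Delta\ge3$ and $\beta>\Delta/(\Delta-2)$, the antiferromagnetic Ising partition function $\sum_{x\in\{-1,1\}^V}\beta^{\#\{\text{edges }ij:\ x_i\ne x_j\}}$ has no fully polynomial randomized approximation scheme on $\Delta$-regular graphs, unless $\mathrm{NP}=\mathrm{RP}$. We take $\Delta=100$.

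Let $\xi\sim\mathcal N(0,1)$, and define $R_0$ by $\mathbb P(|\xi|\ge R_0)=1/(20\kappa)$. Then $R_0\ge2$. Also $R_0\ge\sqrt{\log\kappa}$, because $\mathbb P(|\xi|\ge x)\ge2\phi(x+1)\ge e^{-x^2}/4$ for $x\ge0$. Let $\chi(u)=1$ if $|u|\ge R_0$ and $\chi(u)=1/\kappa$ otherwise. Put $K(a)=\E\chi(a+\xi)$ and $b=2/R_0\le1$. We have
$$
\mathbb P(|b+\xi|\ge R_0)=e^{-b^2/2}\,\E[\cosh(b\xi);|\xi|\ge R_0]\ge e^{-1/2}\cosh(2)\,\mathbb P(|\xi|\ge R_0)\ge\frac2{20\kappa}.
$$
With $c=(1-1/\kappa)/20\ge1/40$, it follows that
$$
\beta:=\frac{K(b)}{K(0)}\ge\frac{1+2c}{1+c}\ge\frac{42}{41}>\frac{100}{98}.
$$

Given a $100$-regular graph, let $d$ be its number of edges. Take $\lambda$ uniform and $\psi(x)=x$. At time 1 put $k_t=h_t=1$ and $A_1=0$, and identify the vertices with some of the coordinates. At time 2 index the coordinates by the edges. For the edge $t=ij$ set
$$
(A_2\Psi_2)(t)=\frac b2\big(x_1(i)-x_1(j)\big),\qquad k_t(x,u,1)=\chi(u),\qquad k_t(x,u,-1)=2-\chi(u).
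$$
Then (A2) holds with $\varepsilon=1$, and $\|A_2\|_{\mathrm{op}}\le\frac b2\sqrt{2\Delta}\le15/\sqrt{\log\kappa}$. Let the data report that all coordinates at time 2 equal $1$. Then $p(y_{1:2})$ is $2^{-|V|}(K(0)/2)^d$ times the partition function above.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:query}]
Let $T=nd$. Take $\lambda$ uniform on $[-1,1]$, $A_n=0$, $h_t=\mathbf 1_{(0,1]}$ and
$$
k_t(x,u,x')=1+\tfrac12\sgn(x')\chi_t(|x'|),
$$
where $\chi_t$ is constant and equal to $\pm1$ on each of $K$ equal subintervals of $[0,1]$. Then $2^Tp(y_{1:n})=\prod_t(1+\frac12\int_0^1\chi_t)$. Draw all the signs independently, either with mean $0$ or with mean $8/T$. As $K\to\infty$, the product tends in probability to $1$ in the first case and to $(1+4/T)^T\ge5$ in the second.

The algorithm thus identifies each case with probability at least $3/4-o(1)$. By Pinsker's inequality, the relative entropy between the two laws of its transcript is at least $1/2-o(1)$. Each evaluation reveals at most one new sign and contributes at most $64/T^2$. Hence $64J/T^2\ge1/2$.
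\end{proof}

\end{document}
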